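# THE NUMBER OF VERTICES IN CANONICAL DC PROGRAMMING WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix the dimension $n\ge2$. We prove that an $n$-polytope with integer vertices, $m$ facets and volume $V$ has
$$O\big(m^{2n/(k(k+3))}\,V^{(k-1)/(k+3)+\eta}\big)$$
faces, for every integer $k\ge1$ and every $\eta>0$. For each integer $1\le j\le n/2$, this determines the exponent of the least volume at which $m$ facets can produce about $m^j$ vertices. The underlying packing theorem holds for arbitrary real data. For reverse convex programs with linear constraints, it bounds the number of function values needed under a volume tolerance, with the exact exponent at the same thresholds. It also bounds the expected number of vertices generated by a randomized outer approximation algorithm.

**Keywords.** Reverse Convex Programming. Outer Approximation. Lattice Polytope. Upper Bound Theorem. Tverberg's Theorem.

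## 1. INTRODUCTION

We study the canonical DC problem (CDC) with linear constraints:
$$\text{minimize } f(x)\quad\text{subject to}\quad x\in D,\ \ g(x)\le0. \tag{1}$$
Here $D=\{x\in\mathbb R^n:h(x)\le0\}$ is bounded, $h(x)=\max_{i\le m}(\langle a_i,x\rangle-b_i)$ with $a_i\ne0$, and $f$ is linear. The function $g$ is finite and concave, and is accessed through its values.

The algorithms of Tuy [1] and Toan [2] enclose $D$ in shrinking polytopes and evaluate $g$ at their vertices. Toan identifies the growth of the vertex set as the bottleneck, and tabulates it beside the numbers of variables and linear constraints. This raises a basic question. How many vertices can $m$ linear constraints force when the size of the polytope, or the required accuracy, is limited?

The classical bounds use either the number of constraints or the size. We prove one that uses both. For an integer $1\le j\le n/2$, split $n=n_1+\dots+n_j$ into parts differing by at most one, and put
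$$\omega(n,j)=\sum_{i=1}^j\frac{n_i+1}{n_i-1}.$$
In fixed dimension, **a polytope with integer vertices and $m$ facets needs volume $m^{\omega(n,j)-o(1)}$ in order to have $\Omega(m^j)$ vertices, and volume $m^{\omega(n,j)}$ suffices.** The case $j=1$ is Andrews' theorem. The case $j=\lfloor n/2\rfloor$ gives the volume needed to reach the order of McMullen's bound.

Section 2 recalls the known bounds. Section 3 proves the new one. Section 4 applies it to a modification of the outer approximation method. Section 5 gives the extremal examples.

Throughout, $C$ and $c$ are positive constants depending only on $n$ and on any subscripts shown. The sign $\asymp$ means equality up to factors depending only on $n$.

## 2. THE KNOWN BOUNDS

**Definition:** A polytope is *integral* if its vertices lie in $\mathbb Z^n$. A point $x$ is an *$\varepsilon$-approximate optimal solution* of (1) if $h(x)\le\varepsilon$, $g(x)\le0$ and $f(x)\le f^*+\varepsilon$. Here $f^*$ is the optimal value, equal to $+\infty$ if (1) is infeasible.

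**Theorem 1.**

a. ([3]) An $n$-polytope with $m$ facets has at most $Cm^{\lfloor n/2\rfloor}$ faces.

b. ([4] for vertices, [5] in general) An integral $n$-polytope of volume $V$ has at most $CV^{(n-1)/(n+1)}$ faces.

c. ([8], following [6, 7]) A convex body of unit diameter is within Hausdorff distance $\varepsilon\le1$ of a polytope with at most $C\varepsilon^{-(n-1)/2}$ faces.

**Remark**

- Each exponent is optimal by itself. However, the standard examples for (b) and (c) have about as many facets as vertices. We know of no published bound for integral polytopes, in terms of $m$ and $V$, that improves the minimum of (a) and (b).
- Bounds with a metric parameter are known for Delaunay triangulations in $\mathbb R^3$ [9] and for hulls of randomly perturbed points [10]. In DC programming, Pirani [11] bounds the number of cuts by $O(\varepsilon^{-d/2})$ when the approximated smooth function is curved in only $d$ directions. That result does not count vertices.

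## 3. THE NEW BOUND

Let $P=\{x:s_i(x)\ge0,\ i\le m\}$ be an $n$-dimensional polytope, where the slacks $s_i$ are nonconstant affine functions. The *Macbeath region* of $x\in\operatorname{int}P$ (see [12]) is
$$M(x)=P\cap(2x-P)=\{y:|s_i(y)-s_i(x)|\le s_i(x)\text{ for all }i\}.$$

**Definition:** A set $X\subset\operatorname{int}P$ is *separated* if, for any two of its points, some slack differs between them by a factor of at least 2.

For such a set the regions $x+\frac14(M(x)-x)$ are disjoint, since a common point would bound all slack ratios by $5/3$.

For an integer $k\ge1$ put
$$\alpha=\frac2{k(k+3)},\qquad\beta=\frac{k-1}{k+3}.$$
Then
$$\alpha q+\beta\,\frac{q+1}{q-1}\ge1\quad\text{for all integers }q\ge2. \tag{2}$$
This is clear for $k=1$. For $k\ge2$, the left side is convex in $q$ and equals 1 at $q=k$ and $q=k+1$.

**Theorem 2.** Let $V\ge1$. Let $X$ be separated, with $\operatorname{vol}M(x)\ge\operatorname{vol}P/V$ for all $x\in X$. Then, for every $k\ge1$ and $\eta>0$,
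$$|X|\le C_\eta\,m^{\alpha n}V^{\beta+\eta}.$$

The proof approaches each $x$ through a decreasing sequence of caps. Tverberg's theorem lets each new cap be recovered from $q$ disjoint groups of constraints, so its entropy is charged $q$ times against a total of $n\log m$. Two packing estimates then charge entropy at the rate $(q+1)/(q-1)$ against $\log V$. Pairing a packing of caps with a packing of their normals is an idea found in [4, 8].

### Preliminaries

For $x\in\operatorname{int}P$, choose $i_1,\dots,i_n$ to maximize the absolute determinant of the gradients of $p_r=s_{i_r}/s_{i_r}(x)$. Call $(p_1,\dots,p_n)$ the *frame* of $x$. By Cramer's rule,
$$\{y:\max_r|p_r(y)-1|\le1/n\}\subset M(x)\subset\{y:\max_r|p_r(y)-1|\le1\}.$$
Writing osc for maximum minus minimum, we obtain
$$\operatorname{vol}M(x)\asymp|\det(\nabla p_r)|^{-1},\qquad \operatorname{osc}_{M(x)}\sum_r\lambda_rp_r\ge\frac2n\sum_r|\lambda_r|. \tag{3}$$
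Consider the pyramid whose base is the facet $p_r=1-1/n$ of the inner box and whose apex maximizes $p_r$ on $P$. It shows that
$$\max_Pp_r\le C\operatorname{vol}P/\operatorname{vol}M(x). \tag{4}$$

Let $\mathbb B$ be the unit ball. Call a convex body $K$ *normalized* if $\mathbb B\subset K\subset n\mathbb B$. By John's theorem, an affine change of coordinates achieves this.

**Lemma 1.** Let $K$ be normalized, let $Y\subset K$ be measurable, and let $A_1,\dots,A_j,\Delta>0$. Suppose each $y\in Y$ has affine functions $\psi_1,\dots,\psi_j$ with $0\le\psi_r\le A_r$ on $K$ and $\psi_r(y)\le1$, whose gradients span a parallelepiped of $j$-volume at least $\Delta$. Then
$$\operatorname{vol}Y\le CA_1\cdots A_j/\Delta^2.$$

*Proof.* Every bounded open convex set $Q$ carries a $C^2$ convex function $F$, its universal barrier [13, Chapter 2], with two properties:

- $y+v\in Q$ whenever $y\in Q$ and $v^T\nabla^2F(y)v<1$;
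- $\langle\nabla F(y),y'-y\rangle\le C$ for all $y,y'\in Q$.

Let $F_r$ be this function for $Q_r=\operatorname{int}(K+\mathbb B/A_r)$. The second property gives $|\nabla F_r|\le CA_r$ on $K$. Since $|\nabla\psi_r|\le A_r$, we have $\psi_r\ge-1$ on $Q_r$. The first property therefore gives $\nabla^2F_r(y)\succeq\frac14\nabla\psi_r\nabla\psi_r^T$.

The map $y\mapsto y+\sum_r\nabla F_r(y)/A_r$ is the gradient of a strictly convex function, so it is injective. It maps $K$ into $C\mathbb B$. By the Cauchy–Binet formula, its Jacobian on $Y$ is at least $\Delta^2/\prod_r(4A_r)$. ∎

**Lemma 2.** Let $K\subset P$ be a convex body and let $X$ be separated. Suppose every $x\in X$ has $M(x)\subset K$ and $\operatorname{vol}K/\operatorname{vol}M(x)\asymp W$, and its frame satisfies $p_r\le A_r$ on $K$. Then $|X|\le CA_1\cdots A_n/W$.

*Proof.* Normalize $K$. By (3), Lemma 1 applies to $Y=\bigcup_xM(x)$ with $\psi_r=p_r/2$ and $\Delta\asymp W$. The set $Y$ contains $|X|$ disjoint regions of volume $\asymp1/W$. ∎

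Call vectors $u_r$, $r\in S$, of a normed space *$\rho$-independent* if $\|\sum_S\lambda_ru_r\|\ge\rho\max_S|\lambda_r|$ for all real $\lambda_r$.

**Lemma 3.** For every $\kappa>0$ there is $\rho=\rho(n,\kappa)\in(0,1]$ with the following property. Let $2\le q\le n$, and suppose unit vectors $u_1,\dots,u_n$ cannot be split into at most $q-1$ $\rho$-independent sets. Then there are disjoint, possibly empty, index sets $B_1,\dots,B_q$ and numbers $\lambda_r\ge0$, zero outside these sets and with maximum 1, such that the $q$ sums $\sum_{r\in B_b}\lambda_ru_r$ are within $\kappa$ of each other.

*Proof.* Otherwise take counterexamples with fixed $q$ and $\rho\to0$. The seminorms $\lambda\mapsto\|\sum\lambda_ru_r\|$ on $\mathbb R^n$ have a locally uniformly convergent subsequence. Consider the $n$ vectors in the normed quotient defined by the limit.

They cannot be split into $q-1$ linearly independent sets, since such a splitting would persist nearby with a fixed $\rho$. By the matroid partition theorem [14], some subset of rank $d$ has at least $(q-1)d+1$ elements.

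If this subset has a nontrivial nonnegative dependence, take it as $B_1$ and leave the other sets empty. Otherwise, positive rescaling puts it in an affine space of dimension $d-1$. Tverberg's theorem [15] splits any $(q-1)d+1$ points there into $q$ parts whose convex hulls have a common point.

In both cases the $q$ sums are equal in the limit. They are therefore within $\kappa$ for late terms of the subsequence, a contradiction. ∎

For an affine function $\ell>0$ on $P$, give affine functions the norm $\|\varphi\|_\ell=\max_P|\varphi|/\ell$. Call $\ell$ a *gauge* if $1\le\min_P\ell\le2$. Its *cap* is $K(\ell)=\{y\in P:\ell(y)\le8\}$. Its *core* is the John ellipsoid of $K(\ell)$, shrunk by one half about its center. Thus the core and the cap have comparable volumes.

**Lemma 4.** Let $\ell,\ell'$ be gauges.

a. For affine $\varphi$, $\|\varphi\|_\ell\le2\max_{K(\ell)}|\varphi|$.

b. If the two cores meet, then $\ell\asymp\ell'$ on $P$.

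*Proof.* a. Take $y_0\in P$ with $\ell(y_0)\le2$. For $y\in P$, both $y_0$ and $y_0+(y-y_0)/\ell(y)$ lie in $K(\ell)$. Extrapolate $\varphi$ from these two points to $y$.

b. A nonnegative affine function on $K(\ell)$ is at most $2(n+1)$ times its value at any point of the core. Hence $\ell'\le16(n+1)$ on $K(\ell)$. Apply (a), and exchange $\ell$ and $\ell'$. ∎

### Proof of Theorem 2

The set $X$ is finite, by disjointness of its shrunken regions. Scale the slacks so that $\max_Ps_i=1$. Fix a large number $R\ge4$, and take $\rho$ from Lemma 3 with $\kappa=1/(4n^2R)$. Constants without a subscript do not depend on $R$.

**Step 1. A sequence of gauges for each point.** Fix $x\in X$. We construct gauges
$$\ell_t=1+\sum_{r=1}^nw_{t,r}s_{i_r},\qquad w_{t,r}\in\{1/n,2/n,4/n,\dots\},\qquad w_{t,r}s_{i_r}(x)\le1/n. \tag{5}$$
These conditions give $\ell_t(x)\le2$, and $\ell_t\le4$ on $M(x)$. Start with $w_{0,r}=1/n$.

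Given $\ell_t$, put $u_r=p_r/\|p_r\|_{\ell_t}$. Let $q_t$ be the least number of $\rho$-independent sets, in this norm, into which the $u_r$ can be split. If $q_t=1$, stop and put $T=t$.

Otherwise apply Lemma 3 with $q=q_t$. Put $\varphi_r=R\lambda_ru_r$ and $y_b=\sum_{r\in B_b}\varphi_r$. Then
$$|y_a-y_b|\le\ell_t/(4n^2)\quad\text{on }P.$$
The sets $B_b$ are disjoint and $\varphi_r=\varphi_r(x)p_r$, so (3) gives $\varphi_r(x)\le1/n$ for all $r$. Let $w_{t+1,r}$ be the largest $w\in\{1/n,2/n,4/n,\dots\}$ with $ws_{i_r}\le\max(w_{t,r}s_{i_r},\varphi_r)$ on $P$. This preserves (5).

We have $\varphi_r\le2w_{t+1,r}s_{i_r}$ and $\ell_{t+1}\le\ell_t+\sum_ay_a\le(n+1)\ell_t+ny_b$. Consequently,
$$\ell_t\le\ell_{t+1}\le2n\Big(\ell_t+\sum_{r\in B_b}w_{t+1,r}s_{i_r}\Big)\quad\text{for each }b\le q_t. \tag{6}$$

The norms $\|p_r\|_{\ell_t}$ never increase. They start below $CV$ by (4), and evaluation at $x$ shows that they stay at least $1/2$. In each step, a norm with $\lambda_r=1$ drops by a factor of at least $R/2$. Hence the process stops, with
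$$T\le n\Lambda/\log(R/2),\qquad\text{where }\Lambda=\log(CV). \tag{7}$$

For $1\le q\le n$, let $t(q)$ be the first $t$ with $q_t\le q$. Thus $t(n)=0$ and $t(1)=T$. Put
$$\tau_{q,r}=\log\|p_r\|_{\ell_{t(q)}},\qquad\tau_q=\sum_r\tau_{q,r},\qquad v_q=\log\frac{\operatorname{vol}K(\ell_{t(q)})}{\operatorname{vol}M(x)}\in[0,\log V].$$

**Step 2. Types and centers.** The *type* of $x$ records:

- $T$, all $q_t$, all sets $B_b$, and a splitting into $q_t$ $\rho$-independent sets for each $t$;
- all weights $w_{t,r}$;
- the integer parts of all $\tau_{q,r}$, all $v_q$, and $\log(\operatorname{vol}P/\operatorname{vol}M(x))$.

The sets here are subsets of $\{1,\dots,n\}$. The indices $i_r$ are not recorded.

For each $r$, the weights form a nondecreasing sequence with at most $J=\lceil C\Lambda\rceil$ possible values. So for a given $T$ there are at most $C^{T+1}\Lambda^C\binom{T+J}{T}^n$ types. By (7), a large enough $R=R(n,\eta)$ makes the total at most $C_\eta V^{\eta/2}$.

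We may now assume that $X$ has a single type. The numbers $\tau_{q,r}$ and $v_q$ are then constant on $X$ up to an additive 1.

Write $\ell_t^x$ for the gauges of $x$, and $\sigma_{t,r}^x=w_{t,r}s_{i_r(x)}$. Let $\theta=1/(16n^2)$. Say that $x$ is *$t$-close* to $z$ if
$$|\sigma_{t,r}^x-\sigma_{t,r}^z|\le\theta\ell_t^z\quad\text{on }P,\text{ for all }r.$$
In this case $\ell_t^x$ and $\ell_t^z$ agree within a factor of 2.

For each $t$, scan $X$ and declare a point a *$t$-center* if it is not $t$-close to an earlier $t$-center. Assign to each $x$ a center $Z_t(x)$ to which it is $t$-close. We shall use the following fact.

(∗) *For any affine $\psi>0$ on $P$, at most $C$ of the $t$-centers $z$ satisfy $\ell_t^z\asymp\psi$.*

Indeed, their tuples $(\sigma_{t,r}^z)_r$ lie in a space of dimension $n(n+1)$. In the norm $\max_r\|\cdot\|_\psi$ they have size at most $C$ and mutual distances at least $c$.

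**Step 3. The cost in constraints.** Choose $x$ uniformly from $X$, and let $H$ denote Shannon entropy. Since $1\le\ell_0\le2$, fact (∗) gives $H(Z_0)\le C$.

Fix $t<T$ and one of the sets $B=B_b$ of that step. Put $U=(Z_0,\dots,Z_t)$. Given $(U,Z_{t+1})$, draw indices $i'_r$, $r\in B$, independently, each from the conditional law of $i_r(x)$. Write $z=Z_t$, $z'=Z_{t+1}$, $\ell'=\ell_{t+1}^{z'}$, and
$$\psi=\ell_t^z+\sum_{r\in B}w_{t+1,r}s_{i'_r}.$$

Each $i'_r$ comes from a point that is $(t+1)$-close to $z'$. So $w_{t+1,r}s_{i'_r}$ is within $\theta\ell'$ of $\sigma^{z'}_{t+1,r}$, and within $2\theta\ell'$ of $\sigma^x_{t+1,r}$. Together with $\ell_t^z\le2\ell_t^x\le4\ell'$, this gives $\psi\le6\ell'$. In the other direction, (6) gives
$$\ell'\le2\ell^x_{t+1}\le4n(2\psi+2n\theta\ell')=8n\psi+\ell'/2.$$
Thus $\ell'\asymp\psi$. By (∗), $U$ and the indices $i'_r$ leave at most $C$ possibilities for $Z_{t+1}$. Subadditivity of entropy and conditional independence now yield
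$$H(Z_{t+1}\mid U)-C\le H(i'\mid U)-H(i'\mid U,Z_{t+1})\le\sum_{r\in B}\big[H(i_r\mid U)-H(i_r\mid U,Z_{t+1})\big].$$

Sum over the $q_t$ disjoint sets, and then over $t$. The brackets are nonnegative and telescope, and $H(i_r)\le\log m$. Therefore
$$\sum_{t<T}q_t\,H(Z_{t+1}\mid Z_0,\dots,Z_t)\le n\log m+CT. \tag{8}$$

Put $H_q=H(Z_{t(n)},\dots,Z_{t(q)})$ and $d_q=H_{q-1}-H_q\ge0$ for $2\le q\le n$. Then
$$\sum_{q=2}^nq\,d_q\le2H_1+\sum_{q=2}^{n-1}H_q,\qquad H_q\le C+\sum_{t<t(q)}H(Z_{t+1}\mid Z_0,\dots,Z_t).$$
Since $t<t(q)$ implies $q_t\ge q+1$, substitution counts step $t$ at most $q_t$ times. By (8),
$$\sum_{q=2}^nq\,d_q\le n\log m+C(T+1). \tag{9}$$

**Step 4. The cost in volume.** Fix $q$ and a value $z$ of $Z_{t(q)}$, and consider the points $x$ assigned to it. Let
$$K=\{y\in P:\ell^z_{t(q)}(y)\le32\},$$
and use coordinates in which $K$ is normalized. A homothety about $z$ shows that $\operatorname{vol}K\asymp\operatorname{vol}K(\ell^z_{t(q)})$. For each such $x$ we have $M(x)\subset K(\ell^x_{t(q)})\subset K$, and $p_r\le Ce^{\tau_{q,r}}$ on $K$. By Lemma 2 there are at most $Ce^{\tau_q-v_q}$ such points. Hence
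$$H_1\le\log|X|\le H_q+\tau_q-v_q+C. \tag{10}$$

Next let $\varphi$ be a linear combination of the frame of $x$. Its oscillation on $K$ is at most $2n|\nabla\varphi|$. By (3), also $|\varphi(x)|\le C|\nabla\varphi|$. Lemma 4(a) then gives $\|\varphi\|_{\ell^x_{t(q)}}\le C|\nabla\varphi|$. So for each $\rho$-independent set $S$ at time $t(q)$,
$$\text{the gradients }\nabla p_r,\ r\in S,\text{ span volume at least }c_R\exp\sum_{r\in S}\tau_{q,r}. \tag{11}$$
For $q=1$, the set $S$ is the whole frame. Comparing (11) with (3), and then using (10), we get
$$\tau_1-v_1\le C_R,\qquad\log|X|\le\sum_{q=2}^nd_q+C_R. \tag{12}$$

Now let $q\ge2$, and put $\gamma_r=\tau_{q,r}-\tau_{q-1,r}\ge0$. One of the at most $q$ sets of the splitting satisfies
$$\gamma(S):=\sum_{r\in S}\gamma_r\ge(\tau_q-\tau_{q-1})/q.$$

Let $Y$ be the union of the cores of $\ell^{z'}_{t(q-1)}$, over the values $z'=Z_{t(q-1)}(x)$ taken by our points $x$. On the core belonging to $x$ we have $\ell^x_{t(q)}\le\ell^x_{t(q-1)}\le16$. In particular $Y\subset K$. The functions $\psi_r=e^{-\tau_{q-1,r}}p_r/16$ are at most 1 on this core, and lie between $0$ and $Ce^{\gamma_r}$ on $K$. By (11) and Lemma 1,
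$$\operatorname{vol}Y\le C_R\,e^{-\gamma(S)}.$$

Each core has volume $\asymp e^{v_{q-1}-v_q}$. By Lemma 4(b) and (∗), no point lies in more than $C$ cores. This bounds the number of values $z'$ for a given $z$, and so
$$d_q\le(v_q-v_{q-1})-\frac{\tau_q-\tau_{q-1}}q+C_R. \tag{13}$$

**Step 5. Conclusion.** By (10) and (12),
$$\sum_{j=2}^qd_j\le\sum_{j=2}^q\big[(\tau_j-\tau_{j-1})-(v_j-v_{j-1})\big]+C_R.$$
Eliminating the $\tau$'s with (13) gives
$$\sum_{j=2}^q\big[(j+1)d_j-(j-1)(v_j-v_{j-1})\big]\le C_R\qquad(2\le q\le n).$$
Sum by parts with the decreasing weights $1/(j-1)$. We obtain
$$\sum_{q=2}^n\frac{q+1}{q-1}\,d_q\le v_n-v_1+C_R\le\log V+C_R. \tag{14}$$
Finally, (2), (9), (12) and (14) give
$$\log|X|\le\alpha n\log m+\beta\log V+CT+C_R.$$
By (7), $CT\le\frac\eta2\Lambda$ when $R$ is large. Multiplying by the number of types finishes the proof. ∎

### Two consequences

By linear programming duality, an affine function with minimum 0 on a polytope is a nonnegative combination of its slacks. If all slacks at two points agree within a factor of 2, then so do the values of such a function.

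**Theorem 3.** An integral $n$-polytope with at most $m$ facets and volume $V$ has at most $C_\eta m^{\alpha n}V^{\beta+\eta}$ faces, for every $k\ge1$ and $\eta>0$.

*Proof.* Let $F$ be a nonempty proper face. Consider the affine functions that vanish on $F$ and are at least 1 at all other vertices. They form a nonempty polyhedron containing no line. Let $\psi_F$ be one of its extreme points. Then $F$ and the vertices with $\psi_F=1$ affinely span $\mathbb R^n$.

We can therefore choose an integral $n$-simplex $\Sigma_F$ with $\dim F+1$ vertices in $F$ and the others in $\{\psi_F=1\}$, all of them vertices of the polytope. Define $x_F$ by sharing barycentric weight $1/(4n)$ equally among the latter vertices, and the remainder equally among the former. Since $\operatorname{vol}\Sigma_F\ge1/n!$, we have $\operatorname{vol}M(x_F)\ge c$.

Suppose all slacks at $x_F$ and $x_{F'}$ agree within a factor of 2. Then $\psi_F(x_{F'})\le1/(2n)$. Each chosen vertex of $F'$ has weight greater than $1/(2n)$ in $x_{F'}$, so it must lie in $F$. Thus $F'\subset F$, and by symmetry $F'=F$. The points $x_F$ are separated, and Theorem 2 applies. ∎

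The next result needs no integrality.

**Theorem 4.** Let $D$ be any $n$-dimensional polytope with $m$ constraints, and let $0<\delta<1$, $k\ge1$, $\eta>0$. There is a set $X\subset D$ with
$$|X|\le C_\eta m^{\alpha n}\delta^{-\beta-\eta}$$
and the following property. For every concave $g$, if the feasible set of (1) contains a convex set of volume at least $\delta\operatorname{vol}D$, then $X$ contains a feasible point.

*Proof.* Take a maximal separated subset $X$ of $\{x\in\operatorname{int}D:\operatorname{vol}M(x)\ge(2n)^{-n}\delta\operatorname{vol}D\}$. It is nonempty, and Theorem 2 bounds its size.

We may assume $\{g>0\}\ne\emptyset$. Separate the given convex set from this open convex set. We get a halfspace $\{\psi\le1\}\subset\{g\le0\}$, with $\min_D\psi=0$, that cuts volume at least $\delta\operatorname{vol}D$ from $D$.

The John ellipsoid of $D\cap\{\psi\le1/2\}$ has volume at least $(2n)^{-n}\delta\operatorname{vol}D$, and it lies in the Macbeath region of its center $x$. By maximality, some $x'\in X$ has all slacks within a factor of 2 of those of $x$. Then $\psi(x')\le1$. ∎

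To optimize, apply Theorem 4 to the sets $D\cap\{f\le\gamma\}$ and bisect on $\gamma$. Each test either gives an exactly feasible point of value at most $\gamma$, or shows that no feasible convex set of volume $\delta\operatorname{vol}D$ lies below that level.

## 4. THE MODIFIED ALGORITHM

We now return to the tolerance $\varepsilon$ of [1, 2]. Assume that $0<\varepsilon<1$, that $|a_i|\le1$, that $f$ is 1-Lipschitz, and that the constraints include the box $|x_r|\le1$. As in [2], level sets of $f$ are never used as cuts. The cuts are relaxed at random, in the spirit of smoothed analysis [10], and are inserted in random order, as in [16].

**ALGORITHM**

*Initialization.* Draw independent $U_i$, uniform on $[1,m]$. Replace $b_i$ by $b_i+\xi_i$, where $\xi_i=\varepsilon\log U_i/\log m$. The function $h$ keeps the original $b_i$. Let $P_1$ be the relaxed box, and list the other relaxed constraints in uniformly random order.

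*Step $t=1,2,\dots$*

a. If $g>0$ at every vertex of $P_t$, stop: (1) is infeasible.

b. By searching the edges of $P_t$, find a point $u^t$ that minimizes $f$ within $\varepsilon$ on $P_t\cap\{g\le0\}$.

c. If $h(u^t)\le\varepsilon$, stop and return $u^t$.

d. Otherwise insert constraints from the list one at a time, updating the vertex set, until $u^t$ is cut off. Call the result $P_{t+1}$.

**Theorem 5.** Under these assumptions, the algorithm returns an $\varepsilon$-approximate optimal solution or correctly reports infeasibility. For every $k\ge1$ and $\eta>0$, the expected total numbers of generated vertices and of evaluations of $g$ are at most
$$C_\eta\,m^{\frac n{k(k+1)}}\;\varepsilon^{-\frac{n(k-1)}{2(k+1)}}\,(m/\varepsilon)^\eta.$$

For example, $m=1/\varepsilon$ and $k=2$ give $\varepsilon^{-n/3-o(1)}$. The better of the exponents in Theorem 1(a) and (c) is $(n-1)/2$.

*Proof.* Step b rests on the edge property [17]. An optimal point lies in a closed halfspace contained in $\{g\le0\}$, and every vertex of the intersection of $P_t$ with that halfspace lies on an edge of $P_t$. On each edge $\{g>0\}$ is an interval, so bisection takes $O(\log(2/\varepsilon))$ evaluations. Correctness follows from $D\subset P_t$. If $h(u^t)>\varepsilon$, an unused constraint cuts off $u^t$, so the algorithm is finite.

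Fix a subset of the constraints that contains the box. For these constraints put $s_i(x)=b_i+2\varepsilon-\langle a_i,x\rangle$, and let
$$P=\{x:\text{all }s_i\ge0\},\qquad Y=\{x:\text{all }s_i\ge\varepsilon\}.$$
The randomly relaxed polytope lies in $Y$, so we may assume $Y\ne\emptyset$.

Let $X$ be a maximal separated subset of $Y$. Split it into $O(\log(2/\varepsilon))$ classes, in each of which $\operatorname{vol}P/\operatorname{vol}M(x)\asymp V$ for some $V\le C\varepsilon^{-n}$. All frames satisfy $p_r\le C/\varepsilon$ on $P$. For a class of size $N$, Lemma 2 and Theorem 2 give
$$N\le C\varepsilon^{-n}/V,\qquad N\le C_\eta m^{\alpha n}V^{\beta+\eta}.$$
Hence $N^{1+\beta}\le C_\eta m^{\alpha n}\varepsilon^{-n\beta-n\eta}$. Since $\frac\alpha{1+\beta}=\frac1{k(k+1)}$ and $\frac\beta{1+\beta}=\frac{k-1}{2(k+1)}$, the size of $X$ obeys the stated bound after adjusting $\eta$.

By maximality, each $y\in Y$ has all slacks within a factor of 2 of those of some $x\in X$. Then $y\in M(x)$ and $\operatorname{vol}M(y)\ge2^{-n}\operatorname{vol}M(x)$. Thus
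$$\int_Y\frac{dy}{\operatorname{vol}M(y)}\le2^n|X|. \tag{15}$$

Put $\sigma=\varepsilon/\log m$, $r_i=\langle a_i,y\rangle-b_i$ and $z_i=e^{r_i/\sigma}/m$. The definition of $\xi_i$ gives two estimates:

- the density of $\xi_i$ at $r_i$ is at most $(2e/\sigma)z_ie^{-z_i}$, and vanishes unless $0\le r_i\le\varepsilon$;
- $\Pr(\xi_i\ge r_i)\le e^{1/m-z_i}$.

Let $I$ be a set of $n$ constraints with nonsingular matrix $A_I$. If $y\in Y$ and $r_i\ge0$ for all $i\in I$, then $|\det A_I|\le(4\varepsilon)^n/\operatorname{vol}M(y)$. Change variables from $(\xi_i)_{i\in I}$ to the point $y$ where these constraints meet, and sum over $I$. The expected number of vertices is at most
$$C\Big(\frac\varepsilon\sigma\Big)^n\int_Y\Big(\sum_iz_i\Big)^ne^{-\sum_iz_i}\frac{dy}{\operatorname{vol}M(y)}\le C(\log m)^n|X|,$$
by (15).

Almost surely all the polytopes are simple. Condition on the set of the first $i$ listed constraints. A vertex of their polytope was created by the last of them with probability at most $n/i$. Summing over the whole list therefore costs a factor $O(\log m)$. Finally, every new or shortened edge contains a new vertex, so at most $n$ edge searches are needed per generated vertex. All logarithms are absorbed by adjusting $\eta$. ∎

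## 5. EXTREMAL EXAMPLES

**Theorem 6.** Let $1\le j\le n/2$ be an integer, let $\omega=\omega(n,j)$, and let $m$ be large. For every $\eta>0$, both of the following lie between $cm^j$ and $C_\eta m^{j+\eta}$.

a. The largest number of vertices of an integral $n$-polytope with at most $m$ facets and volume at most $m^\omega$.

b. The worst-case number of evaluations of $g$ needed to find a feasible point of (1) with probability at least $2/3$, given that $D$ is $n$-dimensional and the feasible set contains a convex set of volume $m^{-\omega}\operatorname{vol}D$.

If the volume in (a) is at most $m^{\omega-\xi}$, for a fixed $0<\xi<\omega$, then the number of vertices is $O(m^{j-\xi'})$ for some $\xi'>0$.

*Proof.* Take $k=\lfloor n/j\rfloor\ge2$. Every $n_i$ is $k$ or $k+1$, so equality in (2) gives $\alpha n+\beta\omega=j$, with $\beta>0$. Theorems 3 and 4 now give all the upper bounds. The lower bounds come from the following two problems.

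**Problem 1.** Let $\phi$ be the piecewise linear function with $\phi(z)=z^2$ at the integers. For integers $d\ge2$ and $r\ge1$ put
$$\Pi_d(r)=\Big\{(y,t)\in[0,r]^{d-1}\times\mathbb R:\ \sum_i\phi(y_i)\le t\le dr^2\Big\}.$$
This is the standard paraboloid example for Theorem 1(b). It is integral, has at most $r^{d-1}+2d$ facets and at least $(r+1)^{d-1}$ vertices, and has volume at most $dr^{d+1}$. Let
$$D=\Pi_{n_1}(r_1)\times\dots\times\Pi_{n_j}(r_j),\qquad r_i=\lfloor(cm)^{1/(n_i-1)}\rfloor.$$
In a product, facet counts add, while vertex counts and volumes multiply. For small $c$, the polytope $D$ has at most $m$ facets, at least $(cm)^j$ vertices, and volume at most $8^{-n}m^\omega/n!$. This proves (a).

**Problem 2.** Keep this $D$. For each vertex $v$, take the function $\psi_v$ from the proof of Theorem 3. Let $A$ exceed the Lipschitz constants of all these functions, and define the concave functions
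$$g_0(x)=\tfrac13-A\operatorname{dist}(x,D),\qquad g_v=\min\{g_0,\ \psi_v-\tfrac18\}.$$
The feasible set for $g_v$ contains the simplex $v+\frac18(\Sigma_v-v)$. Its volume is at least $8^{-n}/n!\ge m^{-\omega}\operatorname{vol}D$.

Let $\pi$ be the projection onto $D$, and put $\Omega_v=\{x:\psi_v(\pi x)<1/2\}$. Then $g_v=g_0$ outside $\Omega_v$, and all feasible points for $g_v$ lie in $\Omega_v$. If $x\in\Omega_v$, every representation of $\pi x$ as a convex combination of vertices gives $v$ weight greater than $1/2$. So the sets $\Omega_v$ are disjoint.

Run an algorithm limited to $N$ evaluations on $g_0$. Its queries and its output meet at most $N+1$ of the sets $\Omega_v$. For every other $v$, the run on $g_v$ is identical and fails. For a uniformly random $v$, the success probability is thus at most $(N+1)/(cm)^j$. This proves (b). ∎

The table lists the exponent of the volume that an integral polytope with $m$ facets needs in order to have $\Omega(m^j)$ vertices.

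| $n$ | $j$ | PARTS | OLD | EXACT |
|---|---|---|---|---|
| 4 | 2 | 2+2 | 10/3 | 6 |
| 5 | 2 | 3+2 | 3 | 5 |
| 6 | 2 | 3+3 | 14/5 | 4 |
| 7 | 3 | 3+2+2 | 4 | 8 |
| 8 | 3 | 3+3+2 | 27/7 | 7 |
| 11 | 3 | 4+4+3 | 18/5 | 16/3 |

Here:

- **PARTS** are the dimensions of the factors in Problem 1;
- **OLD** is the lower bound $j(n+1)/(n-1)$ given by Theorem 1(b);
- **EXACT** is $\omega(n,j)$.

**Remark.** Between consecutive thresholds, the largest vertex count lies between $cm^j$ and $m^{j+1+o(1)}$, and its exact exponent remains open. Theorem 4 counts evaluations of $g$, not the work of building the test set. We do not claim that Theorem 5 is optimal for all $m$ and $\varepsilon$.

## REFERENCES

1. **H. Tuy.** *Canonical DC programming problem: outer approximation methods revisited.* Oper. Res. Lett. 18 (1995), 99–106.
2. **N. T. Toan.** *A modification of Tuy's algorithm for canonical DC programming problem.* Tạp chí Tin học và Điều khiển học 14(1) (1998), 34–39.
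3. **P. McMullen.** *The maximum numbers of faces of a convex polytope.* Mathematika 17 (1970), 179–184.
4. **G. E. Andrews.** *A lower bound for the volume of strictly convex bodies with many boundary lattice points.* Trans. Amer. Math. Soc. 106 (1963), 270–279.
5. **S. V. Konyagin, K. A. Sevast'yanov.** *A bound, in terms of its volume, for the number of vertices of a convex polyhedron when the vertices have integer coordinates.* Funct. Anal. Appl. 18 (1984), 11–13.
6. **R. M. Dudley.** *Metric entropy of some classes of sets with differentiable boundaries.* J. Approx. Theory 10 (1974), 227–236.
7. **E. M. Bronshtein, L. D. Ivanov.** *The approximation of convex sets by polyhedra.* Siberian Math. J. 16 (1975), 852–853.
8. **R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount.** *Optimal bound on the combinatorial complexity of approximating polytopes.* arXiv:1910.14459.
9. **J. Erickson.** *Dense point sets have sparse Delaunay triangulations.* arXiv:cs/0110030.
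10. **O. Devillers, M. Glisse, X. Goaoc, R. Thomasse.** *On the smoothed complexity of convex hulls.* Proc. Symposium on Computational Geometry, 2015.
11. **F. M. Pirani.** *DC decompositions and cutting-plane approximation: geometry and complexity.* arXiv:2609.28319.
12. **I. Bárány, D. G. Larman.** *Convex bodies, economic cap coverings, random polytopes.* Mathematika 35 (1988), 274–291.
13. **Yu. Nesterov, A. Nemirovskii.** *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.
14. **J. Edmonds.** *Minimum partition of a matroid into independent subsets.* J. Res. Nat. Bur. Standards 69B (1965), 67–72.
15. **H. Tverberg.** *A generalization of Radon's theorem.* J. London Math. Soc. 41 (1966), 123–128.
16. **K. L. Clarkson, P. W. Shor.** *Applications of random sampling in computational geometry, II.* Discrete Comput. Geom. 4 (1989), 387–421.
17. **R. J. Hillestad, S. E. Jacobsen.** *Linear programs with an additional reverse convex constraint.* Appl. Math. Optim. 6 (1980), 257–269.
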